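# The Locality Cost of Splitting Receivers in Optimal-Rate Unicast Index Coding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The locality of an index code is the largest number of codeword symbols that a receiver reads per message symbol it demands. A receiver that demands several messages is routinely split into receivers that demand one message each. This preserves the optimal broadcast rate, and an argument of Joy and Natarajan shows that it multiplies the locality by at most $w$ when no receiver demands more than $w$ messages. In this paper we determine how far that bound can be improved. Let $r$ and $\rho$ be the smallest localities at which the optimal rate can be approached before and after splitting. A rational pair $(r,\rho)$ occurs for some unicast problem with at most $w$ demands per receiver if and only if $r=\rho=1$ or $1<r\le\rho\le wr$. Thus the factor $w$ cannot be reduced at any locality greater than one. We also construct problems with at most $n$ receivers in which $r$ is arbitrarily close to one and $\rho\ge 2^n/n^{O(1)}$. Among problems for which linear codes are optimal, this is the largest possible value up to a factor polynomial in $n$. Both converses hold for non-linear codes of every message length.

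## I. Introduction

In index coding, a transmitter broadcasts one codeword to receivers that already know some of the messages [1], [2]. The usual goal is to minimize the *broadcast rate*, the codeword length divided by the message length. A *locally decodable* index code also limits how much of the codeword each receiver reads [3], [4]. We write $\beta^*_{\mathcal B}(r)$ for the optimal rate of a problem $\mathcal B$ when each receiver reads at most $r$ symbols per demanded symbol.

We consider *unicast* problems, in which every message has one intended receiver and a receiver may demand several messages. A standard reduction [2] gives every message a receiver of its own, with unchanged side information. The result $G$ is called the *equivalent single unicast problem* (ESUP) of $\mathcal B$. Without a locality constraint the two problems have the same valid codes.

Most work on locality assumes one demand per receiver. In that setting the optimal rate at locality one is known [4]. The full trade-off is known for the directed 3-cycle and, among linear codes, for all directed cycles [5]. Lower bounds for larger localities are known for scalar linear codes [3], [6]. Joy and Natarajan [7] studied receivers with several demands, and found the optimal rate at locality one for three receiver problems. Their converse passes through the ESUP using [7, Theorem 2], which is the case $r=1$ of

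$$\beta_G^*(wr)\le\beta_{\mathcal B}^*(r)\le\beta_G^*(r). \tag{1}$$

Here $w$ bounds the number of demands of a receiver. Their proof works for every $r$: a split receiver can read everything that the original receiver reads, and the original receiver can pool the queries of its parts. We know of no sharper published comparison of $\mathcal B$ with $G$.

In this paper we show that the factor $w$ in (1) is best possible for every $w$ and every $r>1$. More precisely, we find all rational pairs of localities that $\mathcal B$ and $G$ can require in order to reach the optimal rate. The set of pairs has a jump. If $\mathcal B$ needs locality one then so does $G$, but if $\mathcal B$ needs $1+\epsilon$ then $G$ may need $w(1+\epsilon)$. We then show that the loss can be exponential in the number $n$ of receivers. When linear codes are optimal, $\mathcal B$ never needs locality above $n$, whereas the worst case for $G$ is $2^{n\pm O(\log n)}$.

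Our converses extend the submodularity method for bounding the broadcast rate [8] with an argument that tracks which receivers read each symbol. The use of auxiliary receivers to impose a linear structure on optimal codes comes from [9], [10], and the point–hyperplane pairs in our first construction follow [11]. Section II gives the model, Section III develops the tools, and Section IV proves the main results.

*Notation:* We write $[N]=\{1,\dots,N\}$, $\bar A$ for the complement of a set $A$, and $\mathbb F$ for the field with four elements.

## II. System Model and Background

*Unicast problems.* Receiver $u_i$, $i\in[n]$, demands the messages in a non-empty set $W_i$ and knows those in a disjoint set $K_i$. The remaining messages form its *interference set* $Y_i$. The sets $W_i$ partition the messages. We specify receivers by giving $W_i$ and $Y_i$. In the ESUP, the receiver of $j\in W_i$ has interference set $(W_i\cup Y_i)\setminus\{j\}$. The *type* of a message records which receiver demands it and which receivers know it. There are at most $n2^{n-1}$ types.

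Our theorems concern messages of equal length. In the proofs we also use *weighted* problems, in which message $j$ has a positive integer weight $t_j$, and we put $t(A)=\sum_{j\in A}t_j$.

*Locality in index coding.* A code maps messages $\mathbf x_j\in\mathcal A^{mt_j}$ to a codeword $\mathbf c\in\mathcal A^\ell$, where $\mathcal A$ is a finite alphabet. It assigns a fixed set $R_i\subseteq[\ell]$ to each receiver, and is *valid* if $\mathbf x_{W_i}$ is a function of $(\mathbf c_{R_i},\mathbf x_{K_i})$ for all $i$. Its rate is $\ell/m$ and its locality is $\max_i |R_i|/(m\,t(W_i))$.

The function $\beta^*_{\mathcal B}(r)$ is the infimum of the rates of valid codes with locality at most $r$, over all $m$. The infimum without a locality constraint is $\beta_{\rm opt}$, which is the same for $\mathcal B$ and $G$.

**Definition 1.** The *critical locality* of $\mathcal B$ is
$$r^\circ(\mathcal B)=\inf\{r\ge1:\beta^*_{\mathcal B}(r)=\beta_{\rm opt}\}.$$

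The locality of a code is at most its rate, so $r^\circ\le\beta_{\rm opt}$. Neither quantity depends on $\mathcal A$ (compare [5, Remark 1]). To change the alphabet, take many copies of a code, group the symbols by the set of receivers that read them, and rewrite each group and each message in the new alphabet. The rounding losses tend to zero.

*Combinatorial background.* Let $G_u$ be the graph that joins two messages when the receiver of each knows the other. Then $\beta_G^*(1)=\bar\chi_f(G_u)$, the fractional clique covering number [4]. We also use the following routing theorem.

**Theorem 1** (Beneš [12]). *Every permutation of $\{0,1\}^k$ is a composition of $2k-1$ permutations, each of which changes at most one coordinate of any string.*

Finally, a non-zero multilinear polynomial over $\mathbb F$ is non-zero at some point whose coordinates are all non-zero. This follows by induction on the number of variables.

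## III. Technical Preliminaries

### A. Removing Weights

**Lemma 1.** *Suppose that, for each $i$, all messages in $W_i$ have the same weight $s_i$. Cut each of them into $s_i$ pieces of weight one. Replace $u_i$ by $s_i$ receivers with its side information, the $\nu$-th of which demands the $\nu$-th piece of every message in $W_i$. This changes neither $\beta^*_{\mathcal B}$ nor $\beta^*_G$.*

*Proof.* Pooling queries turns a code for the new problem into a code for the old one without increasing the locality.

Conversely, take $\mu$ copies of a code for the old problem, where $\mu$ is a common multiple of the $s_i$. Send the $\nu$-th piece of $j\in W_i$, of length $\mu m$, as message $j$ in the $\nu$-th group of $\mu/s_i$ consecutive copies. The $\nu$-th receiver reads $R_i$ in these copies only. The rate and locality are unchanged.

The same cutting operation turns the old ESUP into the new ESUP, so the argument also applies to $G$. ∎

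### B. The Profile of a Sequence of Codes

Let the messages be independent and uniform, and take logarithms to the base $|\mathcal A|$. For $Q\subseteq[\ell]$ and a set $A$ of messages, put $h_Q(A)=H(\mathbf c_Q\mid\mathbf x_{\bar A})$. If $J$ is disjoint from $A$, then

$$h_Q(A\cup J)-h_Q(A)=m\,t(J)-H(\mathbf x_J\mid\mathbf c_Q,\mathbf x_{\overline{A\cup J}}). \tag{2}$$

For a set $T$ of receivers, let $Q_T$ be the set of positions read by exactly the receivers in $T$. Consider valid codes whose rates tend to $\beta_{\rm opt}$ and whose localities have limit superior at most $r^\circ$. Along a subsequence, all of the following limits exist:

$$y_T=\lim\frac{|Q_T|}{m},\qquad f(A)=\lim\frac{h_{[\ell]}(A)}m,\qquad g_T(A)=\lim\frac{H(\mathbf c_{Q_T}\mid \mathbf c_{\bar Q_T},\mathbf x_{\bar A})}m .$$

We call these limits a *profile* of the problem. They satisfy

$$\sum_T y_T=\beta_{\rm opt},\qquad \sum_{T\ni u_i}y_T\le r^\circ\, t(W_i). \tag{3}$$

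**Lemma 2.** *The functions $h_Q$, $f$ and $f-g_T$ are non-decreasing and submodular, and vanish on the empty set. Also $f\le\beta_{\rm opt}$, adding a message $j$ raises $f$ by at most $t_j$, and*

$$f(A\cup J)=f(A)+t(J)\qquad\text{for }A\subseteq Y_i,\ J\subseteq W_i. \tag{4}$$

*Proof.* The increment (2) lies between $0$ and $m\,t(J)$, and does not increase as $A$ grows. This gives the general properties, since $f-g_T$ is the limit of $h_{\bar Q_T}/m$. If $A\subseteq Y_i$, $J\subseteq W_i$ and $Q\supseteq R_i$, then the last entropy in (2) is zero because $u_i$ can decode. ∎

A code for $G$ is also a code for $\mathcal B$. Hence a profile of $G$ satisfies (4) for the receivers of $\mathcal B$ as well.

We say that $A$ *carries* $T$ if $g_T(A)=y_T$. Informally, the messages in $A$ suffice to vary the symbols in $Q_T$ freely while all other symbols stay fixed.

**Lemma 3.** *Every profile has the following properties.*

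*(i) If $f(A)=\beta_{\rm opt}$, then $A$ carries every $T$. A superset of a set that carries $T$ also carries $T$.*

*(ii) If $u_i\notin T$ and $A\subseteq W_i\cup Y_i$ carries $T$, then $A\setminus W_i$ carries $T$.*

*(iii) If $A$ and $A'$ carry $T$ and $f(A)+f(A')\le f(A\cup A')+f(A\cap A')$, then $A\cap A'$ carries $T$.*

*(iv) The sum of $y_T$ over the sets $T$ that $A$ does not carry is at least $\beta_{\rm opt}-f(A)$.*

*Proof.* (i) The function $g_T$ is non-decreasing and at most $y_T$. Counting the symbols outside $Q_T$ gives $f(A)-g_T(A)\le\beta_{\rm opt}-y_T$.

(ii) Here $R_i\subseteq\bar Q_T$ and $K_i\subseteq\bar A$. So $(\mathbf c_{\bar Q_T},\mathbf x_{\bar A})$ determines $\mathbf x_{W_i}$, and $g_T(A\setminus W_i)=g_T(A)$.

(iii) The hypothesis and the submodularity of $f-g_T$ give
$$g_T(A\cup A')+g_T(A\cap A')\ge g_T(A)+g_T(A')=2y_T.$$
Each term on the left is at most $y_T$.

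(iv) By the chain rule, $\sum_T g_T(A)\le f(A)$. So the sets that $A$ carries contribute at most $f(A)$ to the first sum in (3). ∎

### C. Critical Locality One

**Lemma 4.** *For a problem with messages of equal length, $r^\circ(\mathcal B)=1$ implies $r^\circ(G)=1$.*

*Proof.* Take a profile of $\mathcal B$. Along its sequence of codes, (2) gives $h_{R_i}(Y_i)\le|R_i|-m|W_i|=o(m)$. Hence $h_{Q_T}(\{j\})=o(m)$ whenever $j$ is interference at a receiver in $T$.

Call $j\in W_i$ *compatible* with $T$ if $u_i\in T$ and all other receivers in $T$ know $j$. For $J\subseteq W_i$ we have
$$m|J|=h_{R_i}(J)\le\sum_{T\ni u_i}h_{Q_T}(J).$$
By submodularity, a term is $o(m)$ unless $T$ is compatible with some $j\in J$. So the sum of $y_T$ over these compatible sets is at least $|J|$.

The weighted form of Hall's theorem now gives numbers $\lambda_{T,j}\ge0$, supported on compatible pairs, with $\sum_T\lambda_{T,j}=1$ and $\sum_{j\in W_i}\lambda_{T,j}\le y_T$. For $y_T>0$, let each $u_i\in T$ independently select at most one of its messages, selecting $j$ with probability $\lambda_{T,j}/y_T$. The selected messages form a clique of $G_u$. Giving this random clique weight $y_T$ and summing over $T$ covers each message with weight one. Thus $\beta_G^*(1)=\bar\chi_f(G_u)\le\beta_{\rm opt}$. ∎

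### D. Two Lemmas on Matrices

A *monomial matrix* is a square matrix with exactly one non-zero entry in each row and column.

**Lemma 5.** *Let $C$ be a matrix over $\mathbb F$ with $L$ columns, exactly $d\le L/2$ of which are non-zero. For every non-zero $\mathbf q\in\mathbb F^L$, at least a fraction $d/L$ of the monomial matrices $\pi$ satisfy $C\pi\mathbf q\ne0$.*

*Proof.* For uniform $\pi$, the vector $\pi\mathbf q$ is uniform among vectors of the same Hamming weight. For weight one, the probability that $C\pi\mathbf q\ne0$ is $d/L$.

For larger weights, the support of $\pi\mathbf q$ contains the index of a non-zero column with probability at least $\frac dL+(1-\frac dL)\frac d{L-1}\ge\frac{3d}{2L}$. Given the support and all other entries, at most one of the three non-zero values at that index makes $C\pi\mathbf q$ zero. ∎

The next lemma gives an exponentially large sparse matrix whose column supports are described by a small family of sets. Its proof combines a standard expansion estimate (see [13]), Theorem 1, the constant weight codes of [14] and a random superimposed code (see [15]).

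**Lemma 6.** *Let $k\ge4$ and $M=2^k$. There is a matrix over $\mathbb F$ with a row set $E$, and with columns partitioned into $P,W_1,W_2$, where $|W_1|=|W_2|=M$, that has the following properties. Here $S_j\subseteq E$ is the support of column $j$.*

*(a) Both $P\cup W_1$ and $P\cup W_2$ are bases of $\mathbb F^E$.*

*(b) For every non-empty set $J$ of columns with $|J\setminus P|\le M/500$, some row lies in $S_j$ for exactly one $j\in J$.*

*(c) The supports are distinct and have size $2$ or $4$. The columns fall into $17$ classes, and the supports within a class are disjoint.*

*(d) There is a family $\mathcal X$ of at most $k+O(\log k)$ subsets of $E$, each of size at most $|E|/2$, such that every $S_j$ and every singleton is an intersection of members of $\mathcal X$.*

*Proof.* Choose eight independent uniform permutations $\sigma_{i,v}$ of $\{0,1\}^k$, for $i\in[2]$ and $v\in[4]$. Associate with a pair $(i,z)$ the four strings $\sigma_{i,v}(z)$. Given $\tau$ pairs, if no string occurs exactly once among their $4\tau$ strings, then these strings lie in a set of size $2\tau$. For $1\le\tau\le M/500$, the probability that this happens for some $\tau$ pairs is at most
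$$\binom{2M}{\tau}\binom{M}{2\tau}\Big(\frac{2\tau}M\Big)^{4\tau}\le\Big(\frac{8\mathrm e^3\tau}{M}\Big)^\tau\le3^{-\tau}.$$
These bounds sum to less than one, so we can fix permutations for which it never happens.

For $\alpha=(i,v)$, let $\sigma_\alpha^{0}=\mathrm{id},\sigma^1_\alpha,\dots,\sigma_\alpha^{2k-1}=\sigma_\alpha$ be the partial compositions given by Theorem 1. Introduce *layers* $(\alpha,\nu)$ for $0\le\nu\le2k-1$, and identify the eight layers with $\nu=2k-1$. This leaves $16k-7$ layers. A row is a pair consisting of a layer and a string in $\{0,1\}^k$.

For each $\alpha$, each $z$ and each $\nu\in[2k-1]$, the set $P$ has a column with ones in the two rows
$$\big((\alpha,\nu-1),\sigma_\alpha^{\nu-1}(z)\big)\quad\text{and}\quad\big((\alpha,\nu),\sigma_\alpha^{\nu}(z)\big).$$
Viewed as edges on $E$, these columns form a spanning forest with $M$ trees, indexed by the strings of the last layer. The row $((\alpha,0),z)$ lies in tree $\sigma_\alpha(z)$. For each $z$, the set $W_i$ has a column supported on the four rows $(((i,v),0),z)$, $v\in[4]$.

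(a) The columns in $P$ form a basis of the kernel of the map $\mathbb F^E\to\mathbb F^M$ that sums over each tree. The images of the columns in $W_i$ form a square matrix whose determinant is multilinear in the entries of those columns. It is a non-zero polynomial, since setting the entries with $v=1$ to one and the others to zero gives a permutation matrix. Choose non-zero entries at which it does not vanish.

(b) If $J\subseteq P$, take a leaf of the forest $J$. Otherwise, by the choice of the permutations, some tree contains exactly one row $e$ from the supports of $J\setminus P$. If $J$ has no edge in this tree, take $e$. If it has, those edges form a forest with at least two leaves, and we take a leaf other than $e$.

(c) Classify the columns of $P$ by $\alpha$ and the parity of $\nu$. Let $W_1\cup W_2$ be the last class.

(d) Put in $\mathcal X$ the $k$ *coordinate sets*, the $p$-th of which consists of the rows whose string has $z_p=1$. Define the *tag* of a row to be its layer, the Hamming weight of its string $z$, and $\sum_p pz_p \bmod k$. There are $O(k^3)$ tags, each covering at most $|E|/57$ rows.

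Form a random set of rows by including each tag independently with probability $1/4$. With probability at least $3\cdot4^{-5}$, it includes any prescribed set of at most four tags and excludes another prescribed tag. Conditioned on this, its expected size is below $|E|/3$, so its size is at most $|E|/2$ with probability at least $1/3$. There are $k^{O(1)}$ such prescriptions. By a union bound, $O(\log k)$ sets of size at most $|E|/2$ suffice to meet them all. Add these sets to $\mathcal X$.

Let $S$ be a support or a singleton, and let $e'\notin S$. We need a member of $\mathcal X$ that contains $S$ and not $e'$. If no row of $S$ has the tag of $e'$, one of the sets just added works.

Otherwise, let $e\in S$ have that tag, and let $z\ne z'$ be the strings of $e$ and $e'$. They have equal weight, and the last part of the tag prevents them from differing in exactly two positions. So at least two positions $p$ have $z_p=1$ and $z'_p=0$. The strings of $S$ agree outside one position, so one of these two coordinate sets works. ∎

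## IV. The Cost of Splitting Receivers

### A. Problems with at Most $w$ Demands per Receiver

**Theorem 2.** *Let $w$ be a positive integer and let $r,\rho$ be rational. There is a unicast problem $\mathcal B$ with $\max_i|W_i|\le w$, $r^\circ(\mathcal B)=r$ and $r^\circ(G)=\rho$ if and only if*
$$r=\rho=1\qquad\text{or}\qquad 1<r\le\rho\le wr .$$

Necessity follows from (1) and Lemma 4, and a problem with one message gives the pair $(1,1)$. Now let $1<r\le\rho\le wr$. We construct a weighted problem to which Lemma 1 applies.

The idea is that a receiver can solve a nearly square linear system with locality close to one, even when each single unknown depends on all the equations. Auxiliary receivers will prevent an optimal code from making all these systems sparse.

Choose a positive integer $t$ such that $rt$ and $\rho t$ are integers. Put $a=\rho t$, $b=wrt$, $L=2b$ and $V=\mathbb F^L$. Partition $[b]$ into $w$ parts of size $rt$, and enlarge the $v$-th part to a set $I_v\subseteq[b]$ of size $a$.

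Let $D_v$ be a $t\times L$ matrix whose entries are non-zero exactly in the columns $I_v$, and let $D$ be the stack of $D_1,\dots,D_w$. The minor of $D$ formed by $t$ columns from each part is a non-zero multilinear polynomial in these entries. We can therefore choose $D$ to have rank $wt$. Note that $D_v$ has $a$ non-zero columns and $D$ has $b$.

For each $L\times L$ monomial matrix $\pi$, let $[B_{\pi,1}\cdots B_{\pi,w}]$ be a right inverse of $D\pi$, divided into blocks of $t$ columns. Choose a positive integer $s$ with $(L+s)/(1+s)\le r$. Each message is *labelled* by a subspace of $V$:

- For each $\pi$ and $v\in[w]$, there is a message $\mathbf x_{\pi,v}$ of weight $t$, labelled by the column space of $B_{\pi,v}$.
- For each pair $\eta=(Z,\mathbf p)$, where $Z$ is a hyperplane of $V$ and $\mathbf p\in V\setminus Z$, there is a message $\mathbf x_\eta$ of weight $s+1$, labelled by the span of $\mathbf p$.
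- For each such $\eta$, there is a *filler* $\mathbf z_\eta$ of weight $s$, labelled by $\{0\}$.

Let $\mathcal M(U)$ be the set of messages whose label lies in the subspace $U$. Then $\Delta=\mathcal M(\{0\})$ is the set of fillers. The receivers are as follows.

| Receiver | Demand | Interference set |
|---|---|---|
| $u_\pi$ | $\mathbf x_{\pi,1},\dots,\mathbf x_{\pi,w}$ | $\mathcal M(\ker D\pi)$ |
| $u_\eta$, for $\eta=(Z,\mathbf p)$ | $\mathbf x_\eta$ | $\mathcal M(Z)\setminus\{\mathbf z_\eta\}$ |
| $u'_\eta$ | $\mathbf z_\eta$ | $\Delta\setminus\{\mathbf z_\eta\}$ |

#### 1) Proof of achievability for Theorem 2

Write $\mathbf x_\eta=(x'_\eta,\mathbf x''_\eta)\in\mathbb F\times\mathbb F^s$. Transmit
$$\mathbf c_0=\sum_{\pi,v}B_{\pi,v}\mathbf x_{\pi,v}+\sum_{\eta=(Z,\mathbf p)}x'_\eta\,\mathbf p,$$
together with $\mathbf c_\eta=\mathbf x''_\eta+\mathbf z_\eta$ for every $\eta$. The rate is $L+t(\Delta)$.

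Receiver $u'_\eta$ knows $\mathbf x_\eta$ and reads only $\mathbf c_\eta$. Receiver $u_\eta$ obtains $\mathbf x''_\eta$ from $\mathbf c_\eta$, and $x'_\eta$ from $\mathbf c_0$ modulo $Z$. Its locality is at most $(L+s)/(1+s)\le r$.

The vector $D_v\pi\mathbf c_0$ equals $\mathbf x_{\pi,v}$ plus terms known to $u_\pi$. Computing it takes $a$ symbols for one $v$, and $b$ symbols for all $v$ together. The code thus has locality $r$ for $\mathcal B$ and locality $\rho$ for $G$. We show next that its rate is optimal and that neither locality can be lowered.

#### 2) Proof of converse for Theorem 2

Take a profile of $\mathcal B$ or of $G$. Applying (4) to the receivers $u'_\eta$ in turn gives $f(\Delta)=t(\Delta)$.

Suppose that $\Delta\subseteq A\subseteq\mathcal M(U)$ and $\mathbf p\notin U$. Choose a hyperplane $Z\supseteq U$ that misses $\mathbf p$, and put $\eta=(Z,\mathbf p)$. By Lemma 2,
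$$f(A\cup\{\mathbf x_\eta\})\ge f\big((A\setminus\{\mathbf z_\eta\})\cup\{\mathbf x_\eta\}\big)=f(A\setminus\{\mathbf z_\eta\})+s+1\ge f(A)+1 .$$
Repeating this with vectors of a subspace $U'$ that extend $U$ to $U+U'$ gives

$$f(\mathcal M(U)\cup\mathcal M(U'))\ge f(\mathcal M(U))+\dim(U+U')-\dim U. \tag{5}$$

The pair $(\{0\},V)$ in (5) shows that $\beta_{\rm opt}=L+t(\Delta)$. The pairs $(\{0\},U)$ and $(U,V)$ then give

$$f(\mathcal M(U))=t(\Delta)+\dim U. \tag{6}$$

We have $\mathcal M(U)\cap\mathcal M(U')=\mathcal M(U\cap U')$. By (5), (6) and the dimension formula, any two sets $\mathcal M(U)$ and $\mathcal M(U')$ therefore satisfy the inequality in Lemma 3(iii).

For a profile of $\mathcal B$, put $C=D$, $d=b$ and $\hat u_\pi=u_\pi$. For a profile of $G$, put $C=D_1$ and $d=a$, and let $\hat u_\pi$ be the receiver of $\mathbf x_{\pi,1}$. In both cases the demand and interference sets of $\hat u_\pi$ have the union
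$$\{\mathbf x_{\pi,1},\dots,\mathbf x_{\pi,w}\}\cup\mathcal M(\ker D\pi).$$
By (4) and (6), $f$ equals $\beta_{\rm opt}$ on this union. Also, the interference set of $\hat u_\pi$ is contained in $\mathcal M(\ker C\pi)$. By Lemma 3(i) and (ii), $\mathcal M(\ker C\pi)$ carries $T$ whenever $\hat u_\pi\notin T$.

It follows from Lemma 3(iii) that $\mathcal M(U_T)$ carries $T$, where
$$U_T=\bigcap_{\pi:\ \hat u_\pi\notin T}\ker C\pi$$
and an empty intersection is $V$. If $\Delta$ does not carry $T$, then $U_T$ contains a vector $\mathbf q\ne0$. Every $\pi$ with $C\pi\mathbf q\neq0$ has $\hat u_\pi\in T$. By Lemma 5, such a set $T$ contains at least a fraction $d/L$ of the receivers $\hat u_\pi$.

By Lemma 3(iv), the values $y_T$ of these sets sum to at least $L$. Averaging over $\pi$, some receiver has $\sum_{T\ni\hat u_\pi}y_T\ge d$. Now (3) gives $r^\circ(\mathcal B)\ge b/(wt)=r$ and $r^\circ(G)\ge a/t=\rho$. Removing the weights by Lemma 1 completes the proof. ∎

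**Corollary 1.** *For every positive integer $w$, every real $r>1$ and every $\rho$ with $1\le\rho<wr$, some unicast problem with $\max_i|W_i|\le w$ has $\beta_G^*(\rho)>\beta^*_{\mathcal B}(r)$.*

*Proof.* Choose a rational $r'$ with $\max\{1,\rho/w\}<r'<r$, and apply Theorem 2 to the pair $(r',wr')$. Then $\beta^*_{\mathcal B}(r)=\beta_{\rm opt}<\beta^*_G(\rho)$. ∎

### B. Problems with at Most $n$ Receivers

The preceding construction uses many receivers. We now bound the number of receivers instead of the number of demands, starting with upper bounds. These use a change of basis, as in [4, Lemma 6].

**Theorem 3.** *Let $\mathcal B$ be a unicast problem with $n$ receivers. If linear codes approach $\beta_{\rm opt}$, then $r^\circ(\mathcal B)\le n$ and $r^\circ(G)\le n2^{n-1}$. If all messages have distinct types, the second bound holds without the linearity assumption.*

*Proof.* We prove the first bound for weighted problems. Order the receivers so that $t(W_1)\le\dots\le t(W_n)$. In a valid linear code, the encoder is injective on $\mathbf x_{W_i}$, and the images of $\mathbf x_{W_i}$ and $\mathbf x_{Y_i}$ intersect trivially. So $u_i$ can decode from $m\,t(W_i)$ linear functionals of $\mathbf c$.

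Choose a basis of the functionals of $u_1$, extend it to span those of $u_2$, and so on. Transmit the values of these basis functionals. The length does not increase, and $u_i$ reads at most $m\sum_{i'\le i}t(W_{i'})\le nm\,t(W_i)$ symbols.

For $G$, merge the messages of each type into one weighted message with one receiver. This leaves at most $n2^{n-1}$ receivers, and by Lemma 1 it preserves the critical locality. The first bound now gives the second.

Finally, if the types are distinct, there are at most $n2^{n-1}$ messages. Then $r^\circ(G)\le\beta_{\rm opt}\le n2^{n-1}$. ∎

**Theorem 4.** *There is a constant $\kappa$ such that, for all sufficiently large $n$ and every $\epsilon>0$, some unicast problem $\mathcal B$ with at most $n$ receivers has an optimal scalar linear code and satisfies*
$$r^\circ(\mathcal B)\le1+\epsilon,\qquad r^\circ(G)\ge 2^n/n^{\kappa}.$$
*For $\epsilon=1$, all messages can be taken to have distinct types, as in the three receiver problems of [7].*

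Take the matrix of Lemma 6. List each support as $S_j=\{e_1(j),\dots,e_4(j)\}$, with repetitions if necessary. There are three kinds of messages:

- Each column $j$ is a message, whose *vector* is that column.
- A *unit message* for a row $e$ has the corresponding unit vector of $\mathbb F^E$ as its vector. A row can have several unit messages.
- A *filler* has no vector and is known to no receiver.

For $S\subseteq E$, let $\mathcal M(S)$ now denote the set of non-filler messages whose vector is supported in $S$. Ignoring fillers, the receivers are as follows.

| Receiver | Demand | Interference set |
|---|---|---|
| $u_i$, for $i\in[2]$ | $W_i$ | $P$ |
| $u_3$ | $P$ | $\emptyset$ |
| $u_X$, for $X\in\mathcal X\cup\{\emptyset\}$ | a new unit message for each row outside $X$ | $\mathcal M(X)$ |
| $u_{\Gamma,v}$, for each class $\Gamma$ and $v\in[4]$ | a new unit message for each row outside $\{e_v(j):j\in\Gamma\}$ | $\Gamma$ |

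Each receiver in the last two lines also demands $s\ge0$ fillers of its own. Let $\Delta$ be the set of all fillers. There are at most $k+O(\log k)$ receivers, so we may take $k=n-O(\log n)$.

Two non-filler messages demanded by one receiver have different supports. By Lemma 6(d), exactly one of them lies in $\mathcal M(X)$ for some $X\in\mathcal X$. Hence the types are distinct when $s=0$.

#### 1) Proof of achievability for Theorem 4

Multiply each non-filler message by its vector and add the results. Transmit the coordinates of this sum in the basis $P\cup W_1$, and send the fillers uncoded. The rate is $|E|+|\Delta|$.

For every receiver, the demanded vectors are independent modulo the interfering vectors. For $u_1,u_2,u_3$ this is Lemma 6(a), and for $u_X$ it is immediate. For $u_{\Gamma,v}$ it holds because the supports in $\Gamma$ are disjoint and column $j$ is non-zero in row $e_v(j)$. So the code is valid.

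Receivers $u_1$ and $u_2$ read the $M$ coordinates indexed by $W_1$, which determine the sum modulo the span of $P$. Receiver $u_3$ reads the coordinates indexed by $P$. These three receivers have locality one. Every other receiver reads $|E|+s$ symbols and demands at least $|E|/2+s$. The locality is therefore at most $2$ for $s=0$, and at most $1+\epsilon$ for large $s$.

#### 2) Proof of converse for Theorem 4

Take a profile of $G$. By (4), $f(\Delta)=|\Delta|$. For sets $A$ of non-filler messages, put
$$\varphi(A)=f(A\cup\Delta)-|\Delta|.$$
This function is non-decreasing and submodular, vanishes on the empty set, and grows by at most one per message. It satisfies (4) for the receivers in the table, because no receiver knows a filler.

For $S\subseteq E$, let $S^0$ be the set of unit messages of $u_\emptyset$ for the rows in $S$. By (4), $\varphi(S^0)=|S|$. Taking $S=E$ shows that the code above is optimal. Thus $\beta_{\rm opt}=|E|+|\Delta|$ and $\varphi\le|E|$.

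*Step 1: $\varphi(\mathcal M(S))=|S|$ for all $S\subseteq E$.*

The lower bound follows from $S^0\subseteq\mathcal M(S)$. For $X\in\mathcal X$, applying (4) to $u_X$ gives $\varphi(\mathcal M(X))+|E\setminus X|\le|E|$, so equality holds for $X$. If equality holds for $S$ and $S'$, then submodularity gives
$$\varphi(\mathcal M(S\cap S'))\le|S|+|S'|-\varphi\big((S\cup S')^0\big)=|S\cap S'|.$$
By Lemma 6(d), equality therefore holds for the support $S$ of any message. Adding that message to $S^0$ does not raise $\varphi$, and by submodularity neither does adding it to a superset of $S^0$. Hence $\varphi(\mathcal M(S))=\varphi(S^0)$ for every $S$.

*Step 2: $\varphi(J)=|J|$ for every set $J$ of columns with $|J\setminus P|\le M/500$.*

Let $j$ be a column in class $\Gamma$, and let $e=e_v(j)$ be any row of its support. Receiver $u_{\Gamma,v}$ demands a set $A$ of unit messages, one for each row of $S_j\setminus\{e\}$. Two applications of (4), followed by Step 1, give
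$$\varphi(A\cup\{j\})=\varphi(\{j\})+|A|=|S_j|=\varphi(\mathcal M(S_j)).$$
So adding $\{e\}^0$ to $A\cup\{j\}$ does not raise $\varphi$. The same holds for the superset $\mathcal M(E\setminus\{e\})\cup\{j\}$. After that addition the superset contains $E^0$, so its value was already $|E|$.

Consequently $j$ raises $\varphi$ by one when added to $\mathcal M(E\setminus\{e\})$, and hence when added to any subset of it. By Lemma 6(b), a non-empty $J$ has a column $j$ and a row $e\in S_j$ with $J\setminus\{j\}\subseteq\mathcal M(E\setminus\{e\})$. The claim follows by induction on $|J|$.

*Step 3: many symbols have many readers.*

Fix a set $T$ of receivers of $G$. For $i\in[2]$, let $J_i$ consist of the messages in $W_i$ whose receivers belong to $T$. Applying (4) to $u_3$ and then to $u_i$ gives $f(W_i\cup P\cup\Delta)=\beta_{\rm opt}$, so this set carries $T$. Using Lemma 3(ii), we remove the messages of $W_i\setminus J_i$ one at a time. Thus $J_i\cup P\cup\Delta$ carries $T$.

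Suppose that $|J_1|+|J_2|\le M/500$. By Step 2, the sets $J_1\cup P\cup\Delta$ and $J_2\cup P\cup\Delta$ satisfy the inequality in Lemma 3(iii). Their intersection $P\cup\Delta$ then carries $T$.

Hence every $T$ that $P\cup\Delta$ does not carry contains more than $M/500$ of the $2M$ receivers of $W_1\cup W_2$. By Lemma 3(iv), the values $y_T$ of these sets sum to at least $|E|-|P|=M$. Summing (3) over the $2M$ receivers gives
$$2M\,r^\circ(G)\ge M\cdot\frac{M}{500}.$$
So $r^\circ(G)\ge2^k/1000$, and the theorem follows from $k=n-O(\log n)$. ∎

This converse uses only the splitting of $u_1$ and $u_2$. Splitting just these two gives a problem with $2M+O(k)$ receivers, an optimal linear code, and critical locality at least $M/1000$. So the bound $r^\circ(\mathcal B)\le n$ in Theorem 3 is also tight up to a constant factor.

## V. Conclusion

We determined the rational pairs of critical localities of a unicast problem and its ESUP. In particular, the factor $w$ in the comparison of Joy and Natarajan is best possible at every locality greater than one. For $n$ receiver problems with optimal linear codes, the worst-case critical locality of the ESUP is $2^n$ up to polynomial factors.

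Our converses show that the rate is strictly suboptimal below the critical locality, but they do not estimate the excess. Its worst-case size is left open. So is the question of whether Theorem 3 holds for all problems without the linearity assumption.

## References

[1] Y. Birk and T. Kol, "Informed-source coding-on-demand (ISCOD) over broadcast channels," *Proc. IEEE INFOCOM*, 1998.

[2] Z. Bar-Yossef, Y. Birk, T. S. Jayram and T. Kol, "Index coding with side information," *IEEE Trans. Inf. Theory*, 2011.

[3] I. Haviv and M. Langberg, "On linear index coding for random graphs," *Proc. IEEE ISIT*, 2012; arXiv:1107.0390.

[4] L. Natarajan, P. Krishnan and V. Lalitha, "On locally decodable index codes," *Proc. IEEE ISIT*, 2018; arXiv:1801.03895.

[5] L. Natarajan, P. Krishnan, V. Lalitha and H. Dau, "Locally decodable index codes," arXiv:1910.08745.

[6] M. Karmoose, L. Song, M. Cardone and C. Fragouli, "Privacy in index coding: $k$-limited-access schemes," arXiv:1809.08263.

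[7] S. K. Joy and L. Natarajan, "Index codes with minimum locality for three receiver unicast problems," arXiv:1904.04753.

[8] A. Blasiak, R. Kleinberg and E. Lubetzky, "Broadcasting with side information: Bounding and approximating the broadcast rate," *IEEE Trans. Inf. Theory*, 2013.

[9] S. El Rouayheb, A. Sprintson and C. Georghiades, "On the index coding problem and its relation to network coding and matroid theory," *IEEE Trans. Inf. Theory*, 2010.

[10] H. Maleki, V. R. Cadambe and S. A. Jafar, "Index coding – an interference alignment perspective," arXiv:1205.1483.

[11] R. Peeters, "Orthogonal representations over finite fields and the chromatic number of graphs," *Combinatorica*, 1996.

[12] V. E. Beneš, *Mathematical Theory of Connecting Networks and Telephone Traffic*. Academic Press, 1965.

[13] M. Sipser and D. A. Spielman, "Expander codes," *IEEE Trans. Inf. Theory*, 1996.

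[14] R. L. Graham and N. J. A. Sloane, "Lower bounds for constant weight codes," *IEEE Trans. Inf. Theory*, 1980.

[15] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes," *IEEE Trans. Inf. Theory*, 1964.
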